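\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\conf}[1]{\langle #1\rangle}

\title{The Cost of Disjunction in Arcadian Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Arcadian automata search for proofs in intuitionistic first-order logic.
To eliminate a disjunction they keep it in the control together with the
current goal, which squares the number of instructions and doubles the
number of registers. We determine how much of this cost can be avoided by
automata that implement an assumption, that is, accept exactly its
implicational consequences. For propositional assumptions of size $N$,
the worst case is $\Theta(N^2)$ instructions if no eigenvariables are
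created. With a fixed number $R\ge1$ of registers and $f$ fresh
eigenvariables, where $N^{\varepsilon}\le f\le N^{1/(R+1)}$, it is
$\Theta(N^2\log N/f^{R+1})$. One disjunctive assumption with $r\ge2$
variables needs $2r$ registers if the working domain may grow only by a
constant factor. It also follows that removing disjunction from a
propositional formula, while preserving its implicational consequences,
can require quadratic size even with auxiliary atoms.
\end{abstract}

\section{Introduction}

A machine model of an algorithmic process names the resources that the
process consumes. Once they have names, one can ask how much of each is
needed and whether one can be exchanged for another. For proof search in
full intuitionistic first-order logic such a model was given by
Zielenkiewicz and Schubert \cite{ZS}. Their \emph{Arcadian automata} have
a finite control, registers that interpret the variables of the goal, a
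growing store of assumptions and a working domain $V$ of eigenvariables.

Most proof rules cost such an automaton a constant number of instructions
per subformula. Disjunction elimination costs more, since after the case
split the automaton must resume the goal that it had before. The
construction of \cite{ZS} has instructions for every pair of a goal and a
disjunction, and it holds the variables of the disjunction in a second
bank of registers. That construction lists only six states per subformula,
but it requires three instructions of one universal state, (14)--(16) in
the arXiv version, to concern the same disjunction. The direct way to
enforce this is to have a state for every pair as well.

The same pairs occur in the propositional monotonic automata of Schubert,
Urzyczyn and Zdanowski \cite{SUZ}, and much earlier in Statman's
translation into the implicational fragment \cite{Statman}. Je\v{r}\'abek
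\cite{Jerabek} studied polynomial translations of this kind and identified
occurrences of disjunction that can be removed locally. His paper also has
exponential lower bounds on formula size in fragments of the logic. We
know of no earlier superlinear lower bound for removing disjunction when
auxiliary atoms are allowed.

The domain $V$ has been studied for a different reason. Restricting the
number of eigenvariables makes the positive fragment non-elementary
\cite{SUW}, and Zielenkiewicz \cite{Z} relates the size of $V$ to the
small model property. In these works eigenvariables serve the quantifier
rules. They can also serve as return addresses, so an automaton might use
them to shrink its control, even for a formula without quantifiers.

In this paper we find the rate of that exchange. Emptiness alone cannot
give a lower bound on size, as one of two trivial automata has the right
answer for any given formula. We therefore consider automata that
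\emph{implement} an assumption $\gamma$: combined with ordinary proof
search for any implicational formula $\theta$ over a given signature, they
accept if and only if $\gamma\vdash\theta$. In terms of program synthesis,
$\gamma$ is a library that is compiled once and then used by any client.
The part of the automaton of \cite{ZS} that handles an assumption works in
this way. We place no restriction on the states or the store of an
implementation, and its runs need not resemble proofs. The results are as
follows.
\begin{itemize}
\item Without fresh eigenvariables, propositional assumptions of size $N$
  need $\Theta(N^2)$ instructions in the worst case. They need
  $\Omega(N^2/\log N)$ states if the number of instructions is polynomial.
\item There are propositional formulas of size $N$ such that every
  disjunction-free formula with the same implicational consequences over
  the original signature has size $\Omega(N^2)$, whatever further atoms it
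  uses.
\item For $r\ge2$, an automaton that implements
  $\forall X_1\ldots X_r(C(\bar X)\to A(\bar X)\lor B(\bar X))$ on $k$
  elements with $O(k)$ fresh eigenvariables, for all $k$, has at least
  $2r$ registers. The second bank cannot be shortened by a single
  register.
\item For fixed $R\ge1$ and $\varepsilon>0$, with $R$ registers and $f$
  fresh eigenvariables, $N^\varepsilon\le f\le N^{1/(R+1)}$, the worst
  case for propositional assumptions is $\Theta(N^2\log N/f^{R+1})$
  instructions.
\end{itemize}
Since $R$ registers hold only $f^R$ return addresses, one might expect the
exponent $R$ in the last bound. The further factor $f$ is gained by
choosing the moments at which eigenvariables are created.

The lower bound uses worlds that are maximal among those refuting an atom,
a standard tool for disjunction-free logic \cite{CZ}. It adds up counting
bounds over disjoint parts of a machine, as in Nechiporuk's method
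\cite{Nech}. The upper bound uses the sorting networks of Ajtai, Koml\'os
and Szemer\'edi \cite{AKS} and the idea, familiar from data structures, of
keeping occasional full snapshots and a short log of later changes.

\paragraph{Organisation of the paper.}
Section~\ref{sec:prelim} recalls the logic and the automata and defines
implementations. The lower bound and its consequences are proved in
Section~\ref{sec:lower}. The matching automaton is built in
Section~\ref{sec:upper}, and Section~\ref{sec:concl} says what remains
open.

\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\ldots,n\}$. Logarithms are binary. By Kraft's
inequality, the average length of the words in a prefix-free binary code
with $m$ words is at least $\log m$.

\subsection{Intuitionistic Logic and Long Normal Forms}

The symbol $\vdash$ denotes provability in intuitionistic logic without
function symbols or equality. We freely use its soundness and completeness
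for Kripke models. An \emph{implicational} formula has the form
$\theta_1\to\cdots\to\theta_l\to p$, where $l\ge0$, the \emph{arguments}
$\theta_j$ are implicational and the \emph{target} $p$ is an atom (other
than $\bot$). We write it as $\Delta\to p$, where
$\Delta=\{\theta_1,\ldots,\theta_l\}$. A world that forces the target
forces the formula. A \emph{clause} is a formula $c\to a\lor b$ with atoms
$a,b,c$.

Every provable formula has a long normal proof (\cite{Urz}, see also
\cite[Lemma~2]{SUZ}). We need the following special case.

\begin{proposition}[Long normal forms]\label{prop:lnf}
Let $D$ be a finite set of clauses, $\Delta$ a finite set of implicational
formulas and $p$ an atom. Then $D,\Delta\vdash p$ if and only if
$\Delta\Rightarrow p$ is derivable by the following rules.
\begin{description}
\item[(call)] If $(\Delta_1\to p_1)\to\cdots\to(\Delta_l\to p_l)\to p$ is
  in $\Delta$, infer $\Delta\Rightarrow p$ from the $l\ge0$ premises
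  $\Delta\cup\Delta_j\Rightarrow p_j$.
\item[(case)] If $c\to a\lor b$ is in $D$, infer $\Delta\Rightarrow p$
  from $\Delta\Rightarrow c$, $\Delta\cup\{a\}\Rightarrow p$ and
  $\Delta\cup\{b\}\Rightarrow p$.
\end{description}
\end{proposition}

A formula $\gamma$ comes with a finite \emph{public signature} $\sigma$.
Symbols of $\gamma$ outside $\sigma$ are auxiliary. The \emph{size} of a
propositional $\gamma$ is the number of distinct formulas that are
subformulas of $\gamma$ or atoms of $\sigma$. An implicational formula is
\emph{simple} if it has at most two arguments, each an atom or an
implication between two atoms. The next lemma is standard, cf.\
\cite{Statman} and \cite[Proposition~3.4]{Jerabek}.

\begin{lemma}\label{lem:clauses}
For a propositional $\gamma$ of size $N$ there are a set
$U\supseteq\sigma$ of $N$ atoms, a set $\Gamma_0$ of $O(N)$ simple
formulas and a set $D$ of at most $N$ clauses over $U$ such that, for
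implicational $\theta$ over $\sigma$, we have $\gamma\vdash\theta$ if and
only if $\Gamma_0,D\vdash\theta$. If $\gamma$ has no disjunction then
$D=\emptyset$.
\end{lemma}
\begin{proof}
Take an atom $p_\psi$ for each subformula $\psi$, with $p_\psi=\psi$ for
atoms. Put $p_\gamma$ in $\Gamma_0$, together with the following formulas
for each subformula $\psi$:
\[
\begin{array}{l@{\qquad}l}
\psi=\chi\to\chi': & (p_\chi\to p_{\chi'})\to p_\psi,\quad
   p_\psi\to p_\chi\to p_{\chi'};\\
\psi=\chi\land\chi': & p_\chi\to p_{\chi'}\to p_\psi,\quad
   p_\psi\to p_\chi,\quad p_\psi\to p_{\chi'};\\
\psi=\chi\lor\chi': & p_\chi\to p_\psi,\quad p_{\chi'}\to p_\psi;\\
\psi=\bot: & p_\bot\to u\quad\text{for all }u\in U.
\end{array}
\]
For $\psi=\chi\lor\chi'$ also put $p_\psi\to p_\chi\lor p_{\chi'}$ in $D$.
If $\Gamma_0,D\vdash\theta$, substituting $\psi$ for $p_\psi$ gives
$\gamma\vdash\theta$. Otherwise take a model of $\Gamma_0\cup D$ that
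refutes $\theta$. Worlds that force $p_\bot$ force all $\bot$-free
formulas, so deleting them does not affect such formulas at other worlds.
In the remaining model each $p_\psi$ is equivalent to $\psi$, by
induction. It forces $\gamma$ and refutes $\theta$.\qed
\end{proof}

\subsection{Arcadian Automata}

We write the automata of \cite{ZS} with the contents of the registers as
arguments of states. An automaton has a finite set $Q$ of states, each
existential or universal, a finite set of store labels, and a finite set
$\I$ of instructions. States and labels have arities. An instruction of
the state $q$ has the form
\[
q(\bar X)\colon\ o,\ q'(\bar Z),\qquad\text{where $o$ is }\
\op{jmp},\ \ \op{store}\,\Lambda(\bar Y),\ \
\op{check}\,\Lambda(\bar Y)\ \text{ or }\ \op{new}\,Y.
\]
Here $\Lambda$ is a label, and the variable of $\op{new}$ is not in
$\bar X$. The automaton \emph{has $R$ registers} if no state has arity
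above $R$ and no instruction contains more than $R$ distinct variables.

Eigenvariables are numbered in order of creation. A \emph{memory} is a
pair $\mu=(S,V)$, where $V=[v]$ for some $v\ge0$ and the store $S$ is a
set of facts $\Lambda(\bar v)$ over $V$. Memories are ordered by
componentwise inclusion. A \emph{point} is an expression $q(\bar v)$, and
an \emph{instantaneous description} (ID) is a pair $\conf{\xi,\mu}$ of a
point over $V$ and a memory.

An \emph{instance} of an instruction replaces its variables by numbers,
and so has a source point and a destination point. It is \emph{applicable}
in $\conf{\xi,\mu}$ if its source is $\xi$, the variable of $\op{new}$ (if
any) has value $|V|+1$, all other values are in $V$, and the fact of
$\op{check}$ (if any) is in $S$. It moves to its destination. In addition,
$\op{store}$ adds its fact to $S$ and $\op{new}$ adds $|V|+1$ to $V$.
Thus the values of the remaining variables outside $\bar X$ are guessed.

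In the notation of \cite{ZS}, the labels are the nodes of the tree, and
the arguments of a state are the entries of the banks $w$ and $w'$ in use
in that state. The instructions $\op{load}$ and $\op{instR}$ are jumps
with guesses, and $\op{instL}$ is $\op{new}$ followed by $\op{store}$. A
step that discards some entries and guesses others is written as two
steps. We do not require the states to be arranged along a tree.

\subsection{Implementations of a Formula}

Fix a closed formula $\gamma$, a public signature $\sigma$ and a number
$k$. In the propositional case we always take $k=0$. A \emph{query} is an
implicational formula built from atoms $P(\bar v)$ with $P\in\sigma$ and
$\bar v$ over $[k]$. The elements of $[k]$ are read as free variables.

Let $\B$ be an automaton with a distinguished existential state $q_P$, of
the same arity as $P$, for each $P\in\sigma$. For $p=P(\bar v)$ we write
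$q_p$ for the point $q_P(\bar v)$. A \emph{configuration}
$\conf{\xi,\mu,\Delta}$ is an ID with a finite set $\Delta$ of queries.
For a query $\theta=\Delta'\to p$ we let $\conf{\theta,\mu,\Delta}$
abbreviate $\conf{q_p,\mu,\Delta\cup\Delta'}$. A \emph{run} is a finite
tree of configurations in which each node is of one of three kinds.
\begin{itemize}
\item Its state is existential and it has one child, obtained by an
  applicable instance.
\item Its state is universal and it has one child for each instruction of
  that state, obtained by an applicable instance of the instruction.
\item It is a \emph{call}: it has the form $\conf{q_p,\mu,\Delta}$, and
  for some $\theta_1\to\cdots\to\theta_l\to p$ in $\Delta$ its children
  are $\conf{\theta_j,\mu,\Delta}$, $j\in[l]$.
\end{itemize}
Only calls change $\Delta$. All runs are accepting by definition: their
leaves are universal states without instructions and calls with $l=0$.
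Given a number $f$, a run is \emph{bounded} if $|V|\le k+f$ at all its
nodes.

\begin{definition}
The automaton $\B$ \emph{implements $\gamma$ on $k$ elements with budget
$f$} if the following hold for every query $\theta$, where
$\mu_0=(\emptyset,[k])$. If there is a run from
$\conf{\theta,\mu_0,\emptyset}$ then $\gamma\vdash\theta$. If
$\gamma\vdash\theta$ then there is a bounded run from
$\conf{\theta,\mu_0,\emptyset}$.
\end{definition}

The \emph{core automaton} of a set of simple formulas over a set of atoms
is defined as follows. Each atom $u$ is a label and has an existential
state $q_u$ with the instruction $\op{check}\,u,\,q_{\rm ax}$, where
$q_{\rm ax}$ is universal and has no instructions. For each formula with
target $u$ there is a jump from $q_u$ to a new universal state. That state
has the instruction $\op{jmp},\,q_{u'}$ for each argument $u'$ and
$\op{store}\,u'',\,q_{u'}$ for each argument $u''\to u'$. The next
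proposition is the construction of \cite{ZS,SUZ} in our setting.

\begin{proposition}\label{prop:standard}
A propositional $\gamma$ of size $N$ has an implementation with no
registers, budget $0$ and $O(N^2)$ instructions. If $\gamma$ has no
disjunction then $O(N)$ instructions suffice.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:clauses} and take the core automaton of $\Gamma_0$.
For each $u\in U$ and each $c\to a\lor b$ in $D$, add a jump from $q_u$ to
a new universal state with the instructions $\op{jmp},\,q_c$ and
$\op{store}\,a,\,q_u$ and $\op{store}\,b,\,q_u$. The runs from
$\conf{q_u,(S,\emptyset),\Delta}$ then correspond, rule by rule, to the
derivations of $\Gamma_0\cup S\cup\Delta\Rightarrow u$ in
Proposition~\ref{prop:lnf}.\qed
\end{proof}

\paragraph{Example.}
Our hard formulas are
\[
\delta_n=\bigwedge_{i\in[n]}(c_i\to a_i\lor b_i),\qquad
\delta^r=\forall X_1\ldots X_r\,(C(\bar X)\to A(\bar X)\lor B(\bar X)).
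\]
Their public signatures are $\sigma_n=\{a_i,b_i,c_i,g_i\mid i\in[n]\}$ and
the set $\{A,B,C,G\}$ of $r$-ary predicates. The size of $\delta_n$ is at
most $7n$. On $k\ge1$ elements, $\delta^r$ proves the same queries as
$\delta_n$ with $n=k^r$, up to the names of atoms. Indeed, it implies its
$n$ instances, and a propositional model of these is a model of $\delta^r$
with constant domain $[k]$.

The construction above implements $\delta^r$ with $2r$ registers and
budget $0$, for all $k\ge1$ at once. Besides checking $P(\bar X)$, the
state $q_P(\bar X)$ may jump to a universal state
$q_{P,\lor}(\bar X,\bar Y)$ with the instructions
\[
\op{jmp},\,q_C(\bar Y)\qquad \op{store}\,A(\bar Y),\,q_P(\bar X)\qquad
\op{store}\,B(\bar Y),\,q_P(\bar X).
\]

One might try to share the case split between goals, by storing a flag
$\op{Ret}_p$ before it and returning afterwards to a goal whose flag is
present. This is unsound, because flags are never erased. On the query
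$c_1\to((g_1\to g_2)\to g_1)\to g_1$ the automaton would split at $g_1$,
then pass to $g_2$ under the assumption $g_1$, split again and return to
$g_1$. It would thus prove Peirce's law. The idea does work if each goal
gets its own eigenvariable $v$, tagged $\op{Ret}_P(\bar X,v)$ on creation
and carried through the split. This implements $\delta^r$ with $r+1$
registers and budget $4k^r$. A lower bound must therefore take the budget
into account.

\section{The Lower Bound}\label{sec:lower}

In this section $\B$ has $R$ registers and implements, with budget $f$,
either $\delta_n$, or $\delta^r$ on $k$ elements with $n=k^r$. In both
cases we call the atoms of queries $a_i,b_i,c_i,g_i$. We assume
$n\ge4f+2$ and put
\[
T=2f+1,\qquad L=\lfloor n/(2T)\rfloor\ge1 .
\]
We lead the automaton through $T$ stages. In each, it has to resolve $L$
new disjunctions at each of $L$ goals. At most $f$ stages can create an
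eigenvariable. In any other stage each goal needs its own part of the
control, large enough to describe how the disjunctions were resolved.

\subsection{Worlds and Sound Memories}

The atoms $a_i$ and $b_i$ are the \emph{literals of index $i$}. A
\emph{choice} is a set of literals with distinct indices. For a choice
$\pi$ and $0\le z\le n$ let
\[
x(\pi,z)=\pi\cup\{c_i\mid i\text{ is an index in }\pi\}
         \cup\{g_1,\ldots,g_z\}.
\]
This set is a \emph{world} if $|\pi|=tL$ and $z\ge(t-1)L$ for some integer
$t\ge0$. The worlds, ordered by inclusion and forcing the atoms that they
contain, form a Kripke model of $\delta_n$.

A world is \emph{maximal for} an atom $g$ if it omits $g$ and all strictly
larger worlds contain $g$. A world $x(\pi,z)$ with $|\pi|=tL$ and $z<tL$
is maximal for $g_{z+1}$. Indeed, a larger world $x(\pi',z')$ has $z'>z$,
or else $|\pi'|\ge(t+1)L$, which also gives $z'\ge tL>z$.

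An ID $\conf{\xi,\mu}$ is \emph{won at} a world $x$ if there is a run, not
necessarily bounded, from $\conf{\xi,\mu,\Delta}$ for some finite set
$\Delta$ of queries forced at $x$. Let $W(\mu,x)$ be the set of points
$\xi$ such that $\conf{\xi,\mu}$ is won at $x$. Clearly $q_p\in W(\mu,x)$
when $p\in x$. The memory $\mu$ is \emph{sound at $x$} if
$q_p\notin W(\mu,x')$ for all worlds $x'\supseteq x$ and all atoms
$p\notin x'$. It is then sound at all larger worlds too.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $W(\mu,x)$ is monotone in $\mu$ and in $x$.
\item[(b)] An existential ID is won at $x$ if some applicable instance
  leads to an ID won at $x$. A universal ID is won at $x$ if each of its
  instructions has such an instance.
\item[(c)] The memory $\mu_0$ is sound at every world.
\item[(d)] If $x$ is maximal for $g$ and $q_g\notin W(\mu,x)$ then $\mu$
  is sound at $x$.
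\end{enumerate}
\end{lemma}
\begin{proof}
A run remains a run if we add the same facts or queries to all its nodes.
It also remains a run if we enlarge the initial domain by $j$ elements and
add $j$ to the numbers of the eigenvariables created in it. This gives
(a). For (b), take the union of the sets $\Delta$ used for the children.

For (c), a run from $\conf{q_p,\mu_0,\Delta}$ shows that
$\delta_n\vdash\Delta\to p$. So a world that forces $\Delta$ contains $p$.

For (d), suppose that there is a run from $\conf{q_p,\mu,\Delta}$, where
some $x'\supseteq x$ forces $\Delta$ and omits $p$. Then $x$ does not
force $\Delta\to p$. All strictly larger worlds contain $g$, so $x$ forces
$\theta=(\Delta\to p)\to g$. A call of $\theta$ at
$\conf{q_g,\mu,\{\theta\}}$ leads to $\conf{q_p,\mu,\Delta\cup\{\theta\}}$,
which has a run. Hence $q_g\in W(\mu,x)$, a contradiction.\qed
\end{proof}

\subsection{From Runs to Codes}

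For $t\in[T]$ let $Z_t=\{(t-1)L+1,\ldots,tL\}$. We define sets of queries
by downward induction. Let $\Phi_{T+1}=\emptyset$, and let $\Phi_t$
consist of the queries
\[
F_{z,i}\ =\ c_i\to(a_i\to\Phi_{t+1}\to g_z)\to(b_i\to\Phi_{t+1}\to g_z)
\to g_z\qquad(z\in Z_t,\ i\in[n]).
\]
By the same induction they all follow from $\delta_n$.

For $t\in[T+1]$, a \emph{$t$-stage} is a triple $(\pi,\mu,\Delta)$ of a
choice of size $(t-1)L$, a memory $\mu=(S,V)$ with $|V|\le k+f$, and a
finite set of queries. Its \emph{world} is $y=x(\pi,(t-1)L)$, and we
require that
\begin{itemize}
\item there is a bounded run from $\conf{F,\mu,\Delta}$ for each
  $F\in\Phi_t$;
\item the targets of all members of $\Delta$ are in $y$;
\item $\mu$ is sound at $y$.
\end{itemize}
By Lemma~\ref{lem:basic}(c), $(\emptyset,\mu_0,\emptyset)$ is a $1$-stage.
The \emph{weight} of a set of points is the number of instances with
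values in $[k+f]$ whose source lies in the set.

\begin{lemma}\label{lem:stage}
Let $t\le T$ and let a $t$-stage have memory $\mu$ and world $y$. There is
a $(t+1)$-stage with memory $\mu'\supseteq\mu$ and world $y'\supseteq y$
such that either $\mu'$ has a larger domain than $\mu$, or the set
$M=W(\mu',y')\setminus W(\mu,y)$ has weight at least $L^2\log(2T)$. The
same holds with the last condition replaced by
$|M|\cdot\lceil\log|\I|\rceil\ge L^2$.
\end{lemma}
\begin{proof}
Let the stage be $(\pi,\mu,\Delta)$ with $\mu=(S,V)$. Fix a bounded run
$\rho_{z,i}$ from $\conf{F_{z,i},\mu,\Delta}$ for each $z\in Z_t$ and
$i\in[n]$. A \emph{batch} is a choice of size $L$ that shares no index
with $\pi$. At least $TL$ indices are unused by $\pi$, so the number of
batches is at least $\binom{TL}{L}2^L\ge(2T)^L$.

For a batch $\alpha$ and $z\in Z_t\cup\{tL+1\}$ put
$x_z=x(\pi\cup\alpha,z-1)$. These are worlds above $y$. For $z\in Z_t$ the
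world $x_z$ is maximal for $g_z$, and $x_{z+1}=x_z\cup\{g_z\}$. Starting
with $S_{(t-1)L}=S$, choose for each $z\in Z_t$ in turn a maximal set
$S_z\supseteq S_{z-1}$ of facts over $V$ such that $\mu_z=(S_z,V)$ is
sound at $x_z$. This is possible since $S_{z-1}$ itself qualifies and
there are finitely many facts. Put
\[
M_z=W(\mu_z,x_{z+1})\setminus W(\mu_z,x_z).
\]
By Lemma~\ref{lem:basic}(a), the sets $M_z$ are pairwise disjoint subsets
of $W(\mu_{tL},x_{tL+1})\setminus W(\mu,y)$. The objects $x_z,\mu_z,M_z$
depend on $\alpha$, which we show as an argument when needed. The runs
$\rho_{z,i}$ do not depend on it.

\smallskip\noindent\emph{Paths.}
Let $z\in Z_t$ and let $i$ be an index in $\alpha$. Add $S_z$ to all
stores of $\rho_{z,i}$. The ID at the root is now $\conf{q_{g_z},\mu_z}$,
which is not won at $x_z$. Descend from the root until the first call. At
an existential node go to the only child. At a universal node take the
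first instruction, in a fixed order, no applicable instance of which leads
to an ID won at $x_z$. By Lemma~\ref{lem:basic}(b) such an instruction
exists, and no ID on the path is won at $x_z$. The run is finite, so the
path does reach a call, say at $\conf{q_p,\mu',\Delta'}$. All along the
path the set of queries is
\[
\Delta'=\Delta\cup\{c_i,\ \ a_i\to\Phi_{t+1}\to g_z,\ \
                     b_i\to\Phi_{t+1}\to g_z\}.
\]
Its targets lie in $x_{z+1}$. The last ID is not won at $x_z$, so
$p\notin x_z$. Hence $p=g_z$, and the formula called is
$\ell\to\Phi_{t+1}\to g_z$ for a literal $\ell$ of index $i$.

By Lemma~\ref{lem:basic}(d), $\mu'$ is sound at $x_z$. The first child of
the call shows that $q_\ell\in W(\mu',x_{z+1})$. Hence $\ell\in x_{z+1}$,
that is, $\ell\in\alpha$. The other children provide bounded runs for all
members of $\Phi_{t+1}$. Therefore $(\pi\cup\alpha,\mu',\Delta')$ is a
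$(t+1)$-stage, with world $x_{tL+1}$.

If $\mu'$ has a domain larger than $V$ for some $\alpha,z,i$, we are done.
Assume from now on that this never happens. Then $\mu'=\mu_z$ by the
maximality of $S_z$, so the memory equals $\mu_z$ along the whole path.
Each node of the path is the root of a run, and $x_{z+1}$ forces
$\Delta'$. So every point on the path lies in $M_z$. Also, for each batch,
a path with $z=tL$ gives a $(t+1)$-stage with memory $\mu_{tL}$. It
remains to find a batch for which the sets $M_z$ are large in total.

\smallskip\noindent\emph{The instances determine the batch.}
Fix $z$. Let $E(\alpha)$ be the set of instances used on the $L$ paths for
$\alpha$ and $z$. We claim that $E$ is injective. Suppose that
$E(\alpha)=E(\alpha')$ and that $\ell\in\alpha\setminus\alpha'$ has index
$i$. Follow the path for $\alpha,z,i$ in the original run $\rho_{z,i}$,
without the added facts. The store $S''$ at its end consists of $S$ and of
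facts stored by instances in $E(\alpha)$. These instances are also used on
the paths for $\alpha'$, where the memory is always $\mu_z(\alpha')$.
Hence $(S'',V)\subseteq\mu_z(\alpha')$, and the first child of the final
call yields a run from $\conf{q_\ell,\mu_z(\alpha'),\Delta'}$.

Since $\ell\notin\pi\cup\alpha'$ and $(t+1)L\le n$, we can extend
$\pi\cup\alpha'$ to a choice $\pi'$ of size $(t+1)L$ that contains the
other literal of index $i$. The world $x(\pi',tL)$ lies above
$x_z(\alpha')$, contains all targets of $\Delta'$, and omits $\ell$. This
contradicts the soundness of $\mu_z(\alpha')$ at $x_z(\alpha')$.

\smallskip\noindent\emph{The first code.}
We encode $E(\alpha)$ by a search from $q_{g_z}$. Keep a list of points,
initially just $q_{g_z}$, and process its members in order. To process a
point, write one bit for each instance over $[k+f]$ with this source, in a
fixed order, telling whether it is in $E(\alpha)$. If it is, append its
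destination to the list unless it is there already. A reader of the bits
can repeat the search and knows when it ends. Each instance in $E(\alpha)$
lies on a path from $q_{g_z}$, so it is found. We thus have a prefix-free
code for the batches.

All listed points lie in $M_z(\alpha)$, so the length of the word for
$\alpha$ is at most the weight of $M_z(\alpha)$. The average of this
weight over all batches is therefore at least $L\log(2T)$. Summing over
the $L$ values of $z$, we find a batch for which the sets $M_z$ have total
weight at least $L^2\log(2T)$.

\smallskip\noindent\emph{The second code.}
Consider only the $2^L$ batches with one fixed set of indices, and fix
$z$. Traverse the $L$ paths for $\alpha$ in the order of their indices.
Whenever a universal point is met for the first time, write the number of
the instruction taken, using $\lceil\log|\I|\rceil$ bits. The memory is
always $\mu_z$, so the same instruction is taken whenever this point is
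met again. A reader who knows the runs $\rho_{z,i}$ can thus retrace the
paths and see their final calls, whose literals make up $\alpha$. This is
again a prefix-free code, so the average of
$|M_z|\cdot\lceil\log|\I|\rceil$ is at least $L$. Summing over $z$
completes the proof.\qed
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let an automaton with $R$ registers implement, with budget $f$, either
$\delta_n$ (with $k=0$) or $\delta^r$ on $k$ elements (with $n=k^r$). Let
$K=\max(1,k+f)$. If $n\ge4f+2$ then
\[
|\I|\cdot K^R\ \ge\ \frac{n^2\log(f+2)}{64(f+1)}
\qquad\text{and}\qquad
|Q|\cdot K^R\cdot\lceil\log|\I|\rceil\ \ge\ \frac{n^2}{64(f+1)} .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stage} $T$ times, starting from the $1$-stage above.
The domain grows in at most $f$ of these steps, so at least $f+1$ steps
produce a set $M$ of weight at least $L^2\log(2T)$. The sets $W(\mu,y)$ of
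successive stages increase, so these sets $M$ are disjoint. There are at
most $|\I|K^R$ instances over $[k+f]$, which gives
$|\I|K^R\ge(f+1)L^2\log(2T)$. There are at most $|Q|K^R$ points over
$[k+f]$, so the second version of the lemma gives
$|Q|K^R\lceil\log|\I|\rceil\ge(f+1)L^2$. Finally,
$L\ge n/(4T)\ge n/(8(f+1))$ and $2T\ge f+2$.\qed
\end{proof}

For $k=f=0$ the theorem gives $n^2/64$ instructions, and
$\Omega(n^2/\log n)$ states if $|\I|$ is polynomial in $n$. This case has
a consequence that does not mention automata.

\begin{corollary}
Let $\gamma$ be built from arbitrary propositional atoms by $\to$, $\land$
and $\bot$. If $\gamma$ and $\delta_n$ have the same implicational
consequences over $\sigma_n$, then $\gamma$ has $\Omega(n^2)$ distinct
subformulas. This order is attained.
\end{corollary}
\begin{proof}
Let $\gamma$ have $s$ distinct subformulas. By
Proposition~\ref{prop:standard} it has an implementation over $\sigma_n$
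with budget $0$ and $O(s+n)$ instructions. That automaton also implements
$\delta_n$, so $s=\Omega(n^2)$. By Proposition~\ref{prop:lnf}, one
possible $\gamma$ is the conjunction of the formulas
$c_i\to(a_i\to p)\to(b_i\to p)\to p$ for $i\in[n]$ and
$p\in\sigma_n$.\qed
\end{proof}

The next consequence concerns the second bank of registers. The logarithm
in Theorem~\ref{thm:lower} is what excludes $R=2r-1$.

\begin{corollary}\label{cor:registers}
Let $r\ge2$. Suppose that one automaton with $R<2r$ registers implements
$\delta^r$ on $k$ elements with budget $f(k)$, for every $k\ge1$. Then
$f(k)/k^{2r/(R+1)}\to\infty$. In particular, with budget $O(k)$ the least
possible number of registers is exactly $2r$.
\end{corollary}
\begin{proof}
The states $q_P$ have arity $r$, so $R\ge2$, and $e=2r/(R+1)$ satisfies
$1\le e<r$. Suppose that $f(k)\le dk^e$ for a constant $d\ge1$ and
infinitely many $k$. For these $k$ the budget $f=\lceil dk^e\rceil\ge k$
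suffices as well, and $k^r\ge4f+2$ once $k$ is large.
Theorem~\ref{thm:lower} gives
\[
k^{2r}\log(f+2)\ \le\ 64\,|\I|\,(2f)^R(f+1)\ =\ O(k^{2r}),
\]
which is impossible. The example in Section~\ref{sec:prelim} shows that
$2r$ registers suffice.\qed
\end{proof}

\section{A Matching Automaton}\label{sec:upper}

Fix $R\ge1$. Let $\gamma$ be propositional of size $N\ge2$, and let
$f\ge2$. Take $U,\Gamma_0,D$ from Lemma~\ref{lem:clauses}. Add unused
atoms to $U$ so that $m=|U|=2^\lambda$ and $N\le m<2N$, and identify the
atoms of $U$ with the words of $\lambda$ bits.

It helps to think of universal choices as made by an opponent who defends
a world of a countermodel. The automaton first replaces its goal by a goal
of the form ``more than $t$ atoms hold''. It then asks the opponent to
list $t$ atoms that hold. The list is divided into blocks. The complete
blocks are written by a long procedure, shared by all goals, which needs a
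fresh return address but is seldom run. The last, incomplete block is
written by a short procedure, of which we can afford many copies.

\subsection{The Construction}

\paragraph{Counting goals.}
There is a sorting network with $m$ inputs and $O(m\log m)$ comparators
\cite{AKS}. We regard its wires as atoms, the input wires being the atoms
of $U$. A comparator with input wires $e,e'$ has output wires $e\sqcap e'$
and $e\sqcup e'$, which on Boolean values carry the conjunction and the
disjunction. We name the final wires $H_0,\ldots,H_{m-1}$ so that $H_t$
carries $1$ if and only if more than $t$ inputs do. Let $\Gamma_1$ consist
of $\Gamma_0$, the formulas $H_t\to H_{t-1}$ for $1\le t<m$ and, for each
comparator and both orders of its inputs, the formulas
\begin{gather}
e\to e'\to(e\sqcap e'),\qquad e\to(e\sqcup e'),\label{eq:gate}\\
(e\sqcup e')\to(e'\to(e\sqcap e'))\to e.\label{eq:climb}
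\end{gather}
These are simple formulas. Our automaton is the core automaton of
$\Gamma_1$, over all wires, extended by two procedures and two tests.

\paragraph{The list.}
Put $h=\min(m,\lfloor f/2\rfloor)$ and, in this section,
$L=\lceil m/h\rceil$. The list has $m$ \emph{places} of $\lambda$ bit
\emph{positions} each, and a block consists of $L$ places. We use nullary
labels $\op{Bit}_{s,\beta}$ and unary labels $\op{Loc}_{s,\beta}$,
$\op{Dig}_j$ and $\op{Ret}_t$, where $\beta\in\{0,1\}$ and $0\le j<h$.
Facts $\op{Dig}_j(v)$ and $\op{Ret}_t(v)$ are called \emph{tags} of $v$.

Let $s\in[m\lambda]$, and write $s=jL\lambda+s'$ with $s'\in[L\lambda]$.
The bit $\beta$ is \emph{written at position $s$} if the store contains
$\op{Bit}_{s,\beta}$, or contains both $\op{Dig}_j(v)$ and
$\op{Loc}_{s',\beta}(v)$ for some $v$. An atom of $U$ is \emph{written at}
a place if its bits are written at the $\lambda$ positions of that place.
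Several atoms may be written at the same place.

\paragraph{The procedures.}
Let $1\le t<m$ and write $t=jL+d$ with $0\le d<L$, so that $j<h$. In the
state $q_{H_t}$ the automaton may start $\op{Long}_t$ or $\op{Short}_t$.
Each begins with a universal state that has two jumps, one to
$q_{H_{t-1}}$ and one to the body of the procedure.

The body of $\op{Long}_t$ creates an eigenvariable $v$, stores
$\op{Ret}_t(v)$ and moves to $l_{jL\lambda}(v)$. The states $l_s$ are
shared by all $t$. For $s\ge1$ the state $l_s$ is universal, with the two
instructions
\[
l_s(X)\colon\ \op{store}\,\op{Bit}_{s,\beta},\ l_{s-1}(X)
\qquad(\beta=0,1).
\]
The state $l_0(X)$ is existential and has the instruction
$\op{check}\,\op{Ret}_{t'}(X),\,q_{H_{t'}}$ for each $t'$.

For $\op{Short}_t$, put $\eta=\lfloor d/h^{R-1}\rfloor$ and $j_1=j$, and
let $j_2,\ldots,j_R$ be the digits of $d\bmod h^{R-1}$ in base $h$. The
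tuple $(\eta,j_1,\ldots,j_R)$ determines $t$. For $i=1,\ldots,R$ in turn,
the body puts an eigenvariable $v_i$ in the $i$th register. It either
guesses $v_i$ and checks $\op{Dig}_{j_i}(v_i)$, or creates $v_i$ and
stores this tag. It then moves to $l_{\eta,d\lambda}(\bar v)$. The states
$l_{\eta,s}$, for $0\le s\le L\lambda$, are shared by all $t$ with the
same $\eta$. For $s\ge1$ they are universal, with the two instructions
\[
l_{\eta,s}(\bar X)\colon\ \op{store}\,\op{Loc}_{s,\beta}(X_1),\
l_{\eta,s-1}(\bar X)\qquad(\beta=0,1).
\]
The state $l_{\eta,0}(\bar X)$ is existential. For each $t'$ with a tuple
$(\eta,j'_1,\ldots,j'_R)$ it starts a chain of $R$ instructions that check
the facts $\op{Dig}_{j'_i}(X_i)$ and lead to $q_{H_{t'}}$.

\paragraph{The tests.}
A sequence of atoms is \emph{faulty} if it has a repetition, or if it
contains $c$ but neither $a$ nor $b$ for some $c\to a\lor b$ in $D$.
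\begin{itemize}
\item For $u\in U$, the test $\op{Member}_u$ may be started in $q_u$. It
  accepts if and only if $u$ is written at some place.
\item The test $\op{Faulty}_t$ may be started in $q_{H_t}$. It accepts if
  and only if there is a faulty sequence $u_1,\ldots,u_t$ with each $u_i$
  written at place $i$.
\end{itemize}
No instruction leads from a test back to the rest of the automaton.

\begin{lemma}\label{lem:size}
The automaton can be realised with $R$ registers and
$O((N+N^2/f^{R+1})\log N)$ instructions, where the constant depends only
on $R$.
\end{lemma}
\begin{proof}
At most one test is entered on a branch of a run. So the tests can use
private nullary labels as write-once bits, with two labels for each bit,
exactly one of which gets stored. Guessing a bit or evaluating a Boolean
gate then takes $O(1)$ instructions. Checking that a given bit is written
at a given position takes $O(1)$ instructions and one register.

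A test stores the $\lambda$ bits of $u$ or $t$ and jumps to a part shared
by all tests of its kind. That part guesses atoms $u_1,\ldots,u_m$, a set
$J\subseteq[m]$ and three further atoms $c,a,b$. For each $i\in J$ it
checks that $u_i$ is written at place $i$. It then evaluates a circuit.
For $\op{Member}_u$ the circuit checks that $u_i=u$ for some $i\in J$. For
$\op{Faulty}_t$ it checks that $J=[t]$ and that, among the $u_i$ with
$i\in J$, either $c$ occurs twice, or $c$ occurs, $a$ and $b$ do not, and
$c\to a\lor b$ is in $D$. Since $|D|\le m$, both circuits have
$O(m\lambda)$ gates.

Thus the tests take $O(m\lambda)$ instructions in total. So do the core,
the long procedures, and the entries and exits of the short ones. There
are at most $\lceil L/h^{R-1}\rceil$ values of $\eta$, each with a chain
of $O(L\lambda)$ instructions. As $L\le2m/h$, these chains take
$O(m\lambda+m^2\lambda/h^{R+1})$ instructions. Finally, $h=m$ or
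$h\ge f/3$.\qed
\end{proof}

\subsection{From Derivations to Runs and Back}

\begin{lemma}\label{lem:complete}
If $\gamma\vdash\theta$ for a query $\theta$ then there is a bounded run
from $\conf{\theta,\mu_0,\emptyset}$.
\end{lemma}
\begin{proof}
Call a memory \emph{tidy} if it contains no private label of a test, every
eigenvariable has exactly one tag, and for each $j<h$ the following hold.
\begin{itemize}
\item At most one eigenvariable is tagged $\op{Dig}_j$.
\item At most one eigenvariable has a tag $\op{Ret}_t$ with
  $\lfloor t/L\rfloor=j$. If there is one, then a bit is written at each
  of the first $jL\lambda$ positions.
\end{itemize}
A tidy memory has $|V|\le2h\le f$. An atom of $U$ is \emph{known} if it is
in the store or is written at some place. By Proposition~\ref{prop:lnf}
and Lemma~\ref{lem:clauses} it suffices to prove the following claim.
\begin{quote}
Let $\Gamma_0\cup\Delta'\Rightarrow p$ be derivable and let $\mu$ be tidy.
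Let $\Delta$ be a finite set of queries such that each member of $\Delta'$
is in $\Delta$ or is a known atom. Then there is a bounded run from
$\conf{q_p,\mu,\Delta}$.
\end{quote}
We use induction on the derivation. The rule (call) is simulated by the
core if its formula is in $\Gamma_0$, by a call if it is in $\Delta$, and
by $\op{check}$ or $\op{Member}_p$ if it is a known atom.

Suppose that the last rule is (case) for $c\to a\lor b$. Say that a wire
$e$ \emph{succeeds at} $\mu'$ if there is a bounded run from
$\conf{q_e,\mu',\Delta}$. Say that $(e,\mu')$ is \emph{linked} if
$\mu'\supseteq\mu$ is tidy and $e$ succeeds at every tidy
$\mu''\supseteq\mu'$ at which $p$ succeeds. The pair $(p,\mu)$ is linked.
So it is enough to show that $e$ succeeds at $\mu'$ whenever $(e,\mu')$ is
linked. We do this by an inner induction that treats $H_0,\ldots,H_{m-1}$
in this order, and then the other wires from the outputs towards the
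inputs.

Let $e=H_t$ with $t=jL+d$. If $t\ge1$ then, by the formula
$H_t\to H_{t-1}$, the pair $(H_{t-1},\mu'')$ is linked for every tidy
$\mu''\supseteq\mu'$. The inner hypothesis therefore takes care of the
first branch of each procedure. Run $\op{Long}_t$, unless a tag
$\op{Ret}_{t'}$ with $\lfloor t'/L\rfloor=j$ is present already. Then run
$\op{Short}_t$, creating an eigenvariable only when none has the required
tag. For $t=0$ do nothing. On each remaining branch we are now in
$q_{H_t}$ with a tidy memory $\mu''\supseteq\mu'$, in which some atoms
$u_1,\ldots,u_t$ are written at the places $1,\ldots,t$. There are three
cases.
\begin{itemize}
\item The sequence is faulty. Then $\op{Faulty}_t$ accepts.
\item It is not faulty and omits $c$. Then $c$ succeeds at $\mu''$ by the
  outer hypothesis, and each $u_i$ succeeds by $\op{Member}_{u_i}$. These
  are $t+1$ distinct inputs. By (\ref{eq:gate}), every wire that carries
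  $1$ when exactly these inputs do succeeds too, and $H_t$ is such a wire.
\item It is not faulty and contains $c$. Then $a$ or $b$ is known, so $p$
  succeeds at $\mu''$ by the outer hypothesis. As $(H_t,\mu')$ is linked,
  $H_t$ succeeds at $\mu''$.
\end{itemize}

Now let $e$ enter a comparator together with $e'$. Formula
(\ref{eq:climb}) leads to the goal $e\sqcup e'$ with memory $\mu'$, and to
the goal $e\sqcap e'$ with $e'$ added to the store. Both pairs are linked,
by (\ref{eq:gate}), so the inner hypothesis applies to them.\qed
\end{proof}

The converse must hold for all runs, including those that use the
procedures in unintended ways or exceed the budget.

\begin{lemma}\label{lem:sound}
If there is a run from $\conf{\theta,\mu_0,\emptyset}$ for a query
$\theta$ then $\gamma\vdash\theta$.
\end{lemma}
\begin{proof}
Suppose that $\gamma\nvdash\theta$, and take a Kripke model of
$\Gamma_0\cup D$ that refutes $\theta$. Extend it to all wires by reading
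$\sqcap$ and $\sqcup$ as $\land$ and $\lor$. It then forces $\Gamma_1$,
and a world forces $H_t$ if and only if it forces more than $t$ atoms of
$U$.

Call $\conf{q_e,\mu,\Delta}$ \emph{good} if there are a world $x$ and an
enumeration, without repetitions, of the atoms of $U$ forced at $x$, such
that
\begin{itemize}
\item $x$ forces $\Delta$ and all wires in the store, and does not force
  $e$;
\item every written bit lies within the enumeration and agrees with it;
\item every eigenvariable has exactly one tag, and the store contains no
  private label of a test.
\end{itemize}
The configuration $\conf{\theta,\mu_0,\emptyset}$ is good. Take a smallest
run from a good configuration and consider how it begins.

It does not begin with $\op{check}\,e$, as $e$ is not in the store. It
does not begin with $\op{Member}_e$, as $e$ is not in the enumeration. If
$e=H_t$, the enumeration has length at most $t$. So a sequence written at
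the places $1,\ldots,t$ is the whole enumeration, which is not faulty
since $x$ forces $D$. This excludes $\op{Faulty}_t$.

Suppose that it uses a formula of $\Gamma_1\cup\Delta$. The world $x$
forces this formula but not its target. So for some argument
$\Delta''\to e'$ there is a world above or equal to $x$ that forces
$\Delta''$ and not $e'$. Append the atoms of $U$ newly forced there to the
enumeration. The subrun for this argument starts from a good
configuration, contrary to minimality.

Finally, suppose that $e=H_t$ and the run begins with a procedure. If $x$
forces fewer than $t$ atoms of $U$, the branch to $q_{H_{t-1}}$ reaches a
good configuration. Otherwise the enumeration has length exactly $t$.
Follow the body, choosing each bit according to the enumeration. Tags are
unique, so $\op{Long}_t$ writes only at the places $1,\ldots,jL$, and
$\op{Short}_t$ only at the places $jL+1,\ldots,t$. For the same reason the
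final checks can lead only to $q_{H_t}$. A run has no leaf inside a body,
so it reaches $q_{H_t}$ in a good configuration. Both cases contradict
minimality.\qed
\end{proof}

Let $I_R(N,f)$ be the least number such that every propositional formula
of size at most $N$ has an implementation with $R$ registers, budget $f$
and at most that many instructions.

\begin{theorem}[Main theorem]
Fix $R\ge1$ and $\varepsilon>0$. Then $I_R(N,f)=\Theta(N^2)$ for every
constant $f\ge0$, and
\[
I_R(N,f)=\Theta\!\left(\frac{N^2\log N}{f^{R+1}}\right)
\qquad\text{uniformly for }\ N^\varepsilon\le f\le N^{1/(R+1)} .
\]
\end{theorem}
\begin{proof}
Put $n=\lfloor N/7\rfloor$. In both ranges $n\ge4f+2$ for large $N$, so
Theorem~\ref{thm:lower} applied to $\delta_n$ gives the lower bounds. The
first upper bound is Proposition~\ref{prop:standard}. The second follows
from Lemmas~\ref{lem:size}, \ref{lem:complete} and~\ref{lem:sound}, since
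$N\le N^2/f^{R+1}$ in this range.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Among automata that implement an assumption, the treatment of disjunction
in \cite{ZS} can be improved only by enlarging the working domain. With a
bounded number of fresh eigenvariables its quadratic number of
instructions is optimal. With linear growth of the domain its $2r$
registers are optimal for $r\ge2$. Eigenvariables do help even when there
are no quantifiers: with one register, about $\sqrt N$ of them reduce the
control to $O(N\log N)$ instructions, and no smaller order of growth
does so.

Our bounds rely on correctness for all queries. They say nothing about
reductions that preserve only the provability of a single formula. For
budgets that are unbounded but smaller than every power of $N$, the upper
and lower bounds differ by a factor of at most $O(\log N/\log f)$. We have
also not determined whether the exponent $2r/(R+1)$ in
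Corollary~\ref{cor:registers} is attained.

\end{document}
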